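# Nonredundant Asynchronous Global Search in the Nested Optimization Scheme with Any Number of Processors

Claude

*Autonomous unpublished manuscript*

In this paper, the asynchronous information algorithm of Sergeyev and Grishagin is supplied with an admission test for trials. Their nonredundancy theorem, which concerns two processors and one variable, is thereby extended to any number $Q$ of processors and any dimension $N$. As in that theorem, the working estimate $m$ of the Lipschitz constant $K$ is held fixed. If $m>(1+\sqrt2)K$ and the inner tolerances are suitable fixed fractions of the outer tolerance $\varepsilon$, the new method evaluates exactly the points of the sequential nested method. It needs time at most $T_1/Q+O(\ln^N(1/\varepsilon))\,t_{\max}$, where $T_1$ is the sequential time and $t_{\max}$ is the longest evaluation. For evaluation times of bounded ratio, and for each function with Lipschitz constant below $K$, this is the optimal order among deterministic methods that are nonredundant on the Lipschitz class. The number $1+\sqrt2$ cannot be lowered. For univariate search without a stopping rule, the sharp threshold is $2$.

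KEY WORDS: Global optimization; asynchronous computations; nested optimization; nonredundancy; speed up; lower bounds.

## 1. INTRODUCTION

We study the global optimization problem

$$\min\{f(y):y\in D\},\qquad D=[0,1]^N, \tag{1}$$

for $f$ in the class $F_K$, $K>0$, of functions satisfying

$$|f(y)-f(y')|\le K\|y-y'\|,\qquad \|y\|=|y_1|+\dots+|y_N|. \tag{2}$$

Evaluations of $f$ are supposed to be expensive. Their durations $t(y)>0$ may vary with $y$, and all other computing time is neglected.

A parallel method has to place trials before earlier results are known. It may therefore execute *redundant* trials, which its sequential prototype would never make. For synchronous versions of the information algorithm of Strongin [15], conditions excluding such trials have long been studied (see Sergeyev and Strongin [13]; Strongin and Sergeyev [16,17]; Grishagin, Sergeyev, and Strongin [7]).

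The closest result to ours is Theorem 3 of Sergeyev and Grishagin [12] on the asynchronous parallel algorithm (APA). It treats one variable, two processors, and a constant Lipschitz estimate. It requires a second local minimizer with value within $\delta$ of the optimum, and a reliability inequality near both minimizers. Nonredundancy is then guaranteed down to an accuracy proportional to $\delta$. For $N>1$, the APA is combined in [12] with the nested scheme (see Carr and Howe [2]; Pijavskii [11]), and the speed up is examined numerically. The scheme has since been developed further (see Gergel, Grishagin, and Gergel [5]), but we know of no nonredundancy theorem for it.

Related questions arise in discrete search (see Lai and Sahni [9]; Karp and Zhang [8]; Shimoda and Fukunaga [14]). The methods considered there may do work that the sequential run does not do. In the nested scheme this is costly, since one superfluous outer trial is a whole optimization problem.

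We modify the APA so that a trial is started only when the sequential method is certain to make it. Processors may then have to wait, and the main task is to bound the waiting time. The following results are obtained for a constant estimate $m$.

1. If $m>(1+\sqrt2)K$ and the tolerances $\varepsilon_i=c_i\varepsilon$ of the levels satisfy condition (8) below, then for every $f\in F_K$, every $Q$, and arbitrary durations, the parallel and sequential methods evaluate the same points, and the parallel time satisfies
$$T_Q\le T_1/Q+O(\ln^N(1/\varepsilon))\,t_{\max} \tag{3}$$
(Theorem 2). No second minimizer is needed, and the accuracy is unrestricted.
2. Under the same conditions, with durations of bounded ratio, (3) gives the optimal order for *every* $f\in F_L$, $L<K$, among deterministic methods that are nonredundant on $F_K$ (Theorem 3).
3. For one variable and infinite trial sequences, which is the setting of [12], the reliability inequality is needed at a single global minimizer, with a margin. Every $m>2K$ is sufficient (Theorem 1).
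4. Both constants, $1+\sqrt2$ and $2$, are sharp (Theorem 4).

The form of the admission test comes from conservative parallel simulation (see Chandy and Misra [3]; Nicol [10]) and from the parallel shortest path method of Crauser *et al*. [4]. Idle time is counted by the argument of Graham [6]. Local perturbations of a given function are a standard source of lower bounds (see Bachoc, Cesari, and Gerchinovitz [1]; cones like ours appear in Zhao [18]).

Section 2 describes the sequential nested method and Section 3 the new algorithm. Nonredundancy and speed up are established in Section 4. Section 5 gives the lower bounds, together with an example showing that the APA does need a modification when $N=2$. Section 6 contains conclusions.

## 2. NESTED OPTIMIZATION SCHEME AND THE SEQUENTIAL PROTOTYPE

Consider first a function $\phi$ on $[0,1]$. A *trial* is an evaluation of $\phi$. The first two trials are made at $0$ and $1$, and the completed trials partition $[0,1]$ into intervals. Fix $r>1$ and $\mu>0$, and put

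$$m=r\mu,\qquad \kappa=1/r,\qquad \alpha=(1-\kappa)/2.$$

For an interval $I=[a,b]$ with end values $z_a,z_b$, let $\Delta_I=b-a$ and $s_I=(z_b-z_a)/(m\Delta_I)$. Its *characteristic* and its trial point are, as in [12],

$$R(I)=m\Delta_I(1+s_I^2)-2(z_a+z_b),\qquad x(I)=\frac{a+b}2-\frac{z_b-z_a}{2m}. \tag{4}$$

The trial at $x(I)$ *divides* $I$ into two *children*, of lengths $\Delta_I(1-s_I)/2$ and $\Delta_I(1+s_I)/2$.

The intervals of a partition are ordered by decreasing characteristic, with ties resolved from left to right. The first one is called *leading*. Given a tolerance $0\le\varepsilon<1$, an interval is *short* if $\Delta_I\le\varepsilon$. The sequential method repeatedly divides the leading interval. When the leading interval is short, it stops and returns the least value found. The choice $\varepsilon=0$ means that there is no stopping rule.

In [12], $\mu$ is the largest observed slope, and Theorem 3 of that paper supposes it to be constant. Accordingly, except in Corollary 2, we take $\mu$ constant and work with the condition

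$$|z_b-z_a|\le\mu\Delta_I\quad\text{for all intervals generated by the sequential method.} \tag{5}$$

Then $|s_I|\le\kappa$, and each child has length between $\alpha\Delta_I$ and $(1-\alpha)\Delta_I$. In particular, distinct trial points are more than $\alpha\varepsilon$ apart. From (4),

$$R(I)=m\Delta_I(1-s_I)^2-4z_a=m\Delta_I(1+s_I)^2-4z_b, \tag{6}$$

and hence

$$(1-\kappa)^2m\Delta_I\le R(I)+4\min\{z_a,z_b\}\le m\Delta_I. \tag{7}$$

Let us turn to problem (1). For a *prefix* $u\in[0,1]^i$, let $f_i(u)$ be the minimum of $f$ over the points whose first $i$ coordinates are $u$. Thus $f_0$ is the global minimum. Fix tolerances $\varepsilon_1,\dots,\varepsilon_N\in(0,1)$ and put $V_f(y)=f(y)$ for $y\in D$.

For $u\in[0,1]^{i-1}$, the *subproblem $u$*, of level $i$, consists in applying the univariate method with tolerance $\varepsilon_i$ to the function $x\mapsto V_f(u,x)$. The returned value is $V_f(u)$. It is the least value of $f$ computed while solving this subproblem. The sequential nested method solves the subproblem with the empty prefix. We denote by $S(f)$ the set of points where it evaluates $f$, so that $T_1=\sum_{y\in S(f)}t(y)$.

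The inner problems are solved only approximately, so the outer objective functions need not be Lipschitzian. The following condition controls this effect:

$$\eta_i:=\frac K2\sum_{j>i}\varepsilon_j\le(\mu-K)\alpha\varepsilon_i,\qquad 1\le i\le N. \tag{8}$$

We define $\eta_0$ by the same sum. For $N=1$, (8) means $\mu\ge K$. For any $\mu>K$ it holds when the tolerances decrease in a suitable geometric progression. Equal tolerances are allowed if $\mu\ge K(1+(N-1)/(2\alpha))$.

**Lemma 1.** Let $f\in F_K$, $r>2$, and let (8) hold. Then (5) holds in every subproblem, and

$$0\le V_f(v)-f_i(v)\le\eta_i,\qquad v\in[0,1]^i,\quad 0\le i\le N. \tag{9}$$

If $I$ belongs to the final partition of a subproblem $u$ of level $i$, and $x\in I$, then

$$(m-2K)\Delta_I\le m\varepsilon_i+4\eta_i+4\big(f_i(u,x)-f_{i-1}(u)\big). \tag{10}$$

*Proof.* The lower bound in (9) is clear, and so is the case $i=N$. Assume (9) for $i$, and consider a subproblem $u$ of level $i$. Its objective exceeds the $K$-Lipschitz function $\psi=f_i(u,\cdot)$ by an amount in $[0,\eta_i]$. By (8), its slope on any interval longer than $\alpha\varepsilon_i$ is at most $\mu$ in absolute value. An interval with such a slope, if it is not short, has children longer than $\alpha\varepsilon_i$. Hence (5) follows by induction on the trials.

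At termination the leading interval is short, so (7) gives $R(I)\le m\varepsilon_i-4V_f(u)$ for all final intervals. For $x\in I$ we have $z_a+z_b\le2\psi(x)+2\eta_i+K\Delta_I$. By (4),

$$(m-2K)\Delta_I\le m\varepsilon_i-4e,\qquad e=V_f(u)-\psi(x)-\eta_i. \tag{11}$$

This implies (10). Also $e\le K\Delta_I/2$, because $2V_f(u)\le z_a+z_b$. If $e>K\varepsilon_i/2$, then $\Delta_I>\varepsilon_i$, whereas (11) gives $\Delta_I<\varepsilon_i$. Thus $e\le K\varepsilon_i/2$. Taking for $x$ a minimizer of $\psi$ proves (9) for $i-1$. □

## 3. THE CORE ASYNCHRONOUS ALGORITHM WITH AN ADMISSION TEST

The conservative asynchronous algorithm (CAA) has one additional parameter $\theta\in(0,1/2)$. It *releases* trials for execution. It begins by releasing the trials at $0$ and $1$, and once they are completed it proceeds as follows.

*Step 1.* If the leading interval is short, stop and return the least value found. Otherwise begin a new *stage* by computing, over the current partition,

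$$\Lambda=\max_I\{R(I)-\theta m\Delta_I\}. \tag{12}$$

*Step 2.* Call an interval $I$ of the current partition *admissible* if it is not short, it precedes every short interval, and $R(I)>\Lambda$. Release, in the order of the intervals, the trials $x(I)$ of all admissible intervals, unless they have been released already.

*Step 3.* Whenever a trial is completed, divide its interval and repeat Step 2 with the same $\Lambda$.

*Step 4.* When all released trials are completed and Step 2 releases nothing, end the stage and go to Step 1.

In the nested scheme, each subproblem is controlled by its own copy of the CAA. Releasing a trial at a level $i<N$ immediately opens the corresponding subproblem of level $i+1$, which occupies no processor. Releasing a trial at level $N$ appends a point of $D$ to a common queue. Each of the $Q$ processors takes the first point of the queue as soon as it is free. Evaluations are never interrupted.

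**Remark 1.** The leading interval is admissible at the beginning of a stage, so no stage is empty. Stages of different subproblems are not synchronized.

**Remark 2.** While some processor is idle, the queue is empty. At such a moment every released and unfinished evaluation of $f$ is running.

## 4. CONVERGENCE, NONREDUNDANCY, AND SPEED UP

We start with the setting of [12], where $N=1$, $\varepsilon=0$, and a trial is redundant if it does not occur in the infinite sequential trial sequence. Let $K_I$ be the Lipschitz constant of $\phi$ on $I$, and let $\mu_I=m|s_I|$.

**Theorem 1.** Let $\phi\in F_K$, $\varepsilon=0$, and let (5) hold. Suppose that for one global minimizer $x^*$, every interval $I\ni x^*$ generated by the sequential method satisfies

$$(1-2\theta)m+\mu_I^2/m\ge2K_I. \tag{13}$$

Then the following assertions hold for any $Q$ and any finite durations.

(i) Every stage is finite, and at its end the trial points of the CAA form an initial segment of the sequential trial sequence. Thus no trial is ever redundant.

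(ii) For $0<\delta<1$, fewer than $\theta^{-1}\ln(1/(\theta\delta))$ stages begin before $x^*$ lies in an interval of length at most $\delta$. In each of them, all processors are busy except during a time at most $d\,t_{\max}$. Here $t_{\max}$ is the longest duration in the stage and $d=1+\alpha^{-1}\ln(1/(\theta\delta))$.

(iii) If $(1-2\theta)m\ge2K$, then (13) is automatic, and (ii) holds with $d=1+\alpha^{-1}\ln(1/\theta)$.

*Proof.* For $x\in I$ we have $z_a+z_b\le2\phi(x)+K_I\Delta_I$. Therefore any interval satisfying (13) has

$$R(I)+4\min_I\phi\ge2\theta m\Delta_I. \tag{14}$$

Put $G(I)=R(I)+4\phi(x^*)$. By (7), $G(I)\le m\Delta_I$.

Suppose that stage $k$ starts from a partition reached by the sequential method. Let $\Lambda_k$ be its threshold, let $\gamma_k=\Lambda_k+4\phi(x^*)$, and let $\Delta_k^*$ be the length of an interval of this partition containing $x^*$. By (12) and (14), $\gamma_k\ge\theta m\Delta^*_k$. Hence every interval with $R(I)>\Lambda_k$ has

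$$\Delta_I>\gamma_k/m\ge\theta\Delta_k^*. \tag{15}$$

The sequential method divides intervals with $R>\Lambda_k$ as long as there are any. By (15), this takes finitely many steps. In these steps it divides exactly the intervals that have $R>\Lambda_k$ together with all their ancestors back to the starting partition. Steps 2–4 divide the same family. This proves (i) by induction.

Next, $G(I)-\theta m\Delta_I\le(1-\theta)G(I)$, and all intervals left after stage $k$ have $G(I)\le\gamma_k$. Thus $\gamma_1\le(1-\theta)m$ and $\gamma_{k+1}\le(1-\theta)\gamma_k$. It follows that $\theta\Delta_k^*\le(1-\theta)^k$, which gives the bound on the number of stages.

Take the interval $J$ divided last in a stage, and the chain of its ancestors back to an interval $I$ of the starting partition. Throughout the stage, some trial of this chain is released and unfinished. By Remark 2, it is running whenever a processor is idle. Lengths along the chain shrink by the factor $1-\alpha$ or more. If $\Delta^*_k>\delta$, they stay above $\theta\delta$ by (15). The chain therefore has at most $d$ members, and (ii) follows.

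Under the assumption of (iii), inequality (14) applies to $I$. With (7) and (12) it gives

$$\Lambda_k<R(J)\le m\Delta_J-4\min_I\phi\le m\Delta_J+R(I)-2\theta m\Delta_I\le\Lambda_k+m(\Delta_J-\theta\Delta_I).$$

So $\Delta_J>\theta\Delta_I$, which yields the smaller value of $d$. □

The inequality $m>K_I+\sqrt{K_I^2-\mu_I^2}$ of [12] is equivalent, under (5), to $m+\mu_I^2/m>2K_I$. Condition (13) is this inequality with the margin $2\theta m$. The proof is unchanged if both methods share additional initial trial points.

The nested scheme requires more. Each subproblem must stop exactly where its sequential version stops, since a different returned value displaces later outer trials. The necessary property of the characteristics appears when $r>1+\sqrt2$, that is, when

$$\theta_r=(1-\kappa)\Big(1-\frac{(1+\kappa)^2}2\Big)>0. \tag{16}$$

**Lemma 2.** Let $r>1+\sqrt2$. If both children of $I$ have $|s|\le\kappa$, then each child $I'$ satisfies $R(I')\le R(I)-\theta_rm\Delta_I$.

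*Proof.* By reflection, it suffices to treat the left child. Let $s,s',s''$ correspond to $I$ and to its left and right children. Adding the increments of the objective over the children gives $2s=s'(1-s)+s''(1+s)$. Hence $|s|\le\kappa$ and

$$1-s=\frac{2B}{A+B},\qquad A=1+s',\quad B=1-s''.$$

By the first expression in (6),

$$R(I)-R(I')=m\Delta_I(1-s)W,\qquad W=\frac{2B}{A+B}-\frac{(2-A)^2}2.$$

On the square $A,B\in[1-\kappa,1+\kappa]$, the function $W$ increases in $B$. It also increases in $A$, since

$$\frac{\partial W}{\partial A}=2-A-\frac{2B}{(A+B)^2}\ge2-A-\frac1{2A}>0.$$

The last inequality follows from $A(2-A)\ge1-\kappa^2>1/2$. So $W$ is least at $A=B=1-\kappa$, where it equals $1-(1+\kappa)^2/2$. □

We can now state the main result. Put

$$H(\varepsilon)=2+\theta_r^{-1}\ln(10/\varepsilon).$$

**Theorem 2.** Let $r>1+\sqrt2$ and $\theta=\theta_r$. Suppose that (5) holds in every subproblem of the sequential nested method, as it does for $f\in F_K$ under (8). Then, for any $N$, any $Q$, and any finite durations, the nested CAA evaluates exactly the points of $S(f)$, each once, and returns the sequential result. Its running time satisfies

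$$T_Q\le\frac{T_1}Q+\Big(1-\frac1Q\Big)t_{\max}\prod_{i=1}^NH(\varepsilon_i),\qquad t_{\max}=\max_{y\in S(f)}t(y). \tag{17}$$

*Proof.* Consider first one univariate problem with tolerance $\varepsilon$, and a stage starting from a partition reached by the sequential method. The intervals admissible at its start form an initial segment of the order. By Lemma 2 and (12), their children have $R\le\Lambda$. These children are not admissible, and they precede none of the admissible intervals.

Consequently, all trials of the stage are released at its start, and they are precisely the next trials of the sequential method, in the same order. By induction, the two methods make the same trials and stop at the same partition.

Let there be $\ell$ stages, and let $z^*$ be the least value known when the last one begins. Put $G(I)=R(I)+4z^*$, and let $G_k$ be the maximum of $G$ at the start of stage $k$. By (7), $G(I)\le m\Delta_I$ for all intervals concerned. Hence $G_1\le m$ and $\Lambda_k+4z^*\le(1-\theta)G_k$.

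Suppose that a short interval has $R>\Lambda_k$ at the start of stage $k$. Then the stage divides everything preceding the first short interval, which becomes leading, and so $k=\ell$. For $k<\ell$, therefore, all intervals with $R>\Lambda_k$ are divided, and $G_{k+1}\le(1-\theta)G_k$. Applying (7) to an interval with end value $z^*$, we obtain

$$(1-\theta)^{\ell-1}m\ge G_\ell\ge(1-\kappa)^2m\alpha\varepsilon\ge\tfrac12(2-\sqrt2)^3m\varepsilon>m\varepsilon/10.$$

Thus $\ell+1\le H(\varepsilon)$. Counting the initial pair, the trials form at most $H(\varepsilon)$ consecutive groups, and the trials of a group are released simultaneously.

Induction from level $N$ to level $1$ now shows that every subproblem makes its sequential trials and returns its sequential value. This proves the first assertion.

For the time bound, we claim that each subproblem of level $i$ contains a set of at most $\prod_{j\ge i}H(\varepsilon_j)$ evaluations of $f$ with the following property: whenever the subproblem is open and a processor is idle, one of them is running. Regard a released evaluation as a subproblem of level $N+1$. For it, the claim is Remark 2. At a level $i\le N$, choose from each group the trial completed last. Its subproblem is open for the whole lifetime of the group, so the union of the sets belonging to the chosen trials has the required property.

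At level $1$, the claim shows that the total idle time of the processors is at most $(Q-1)t_{\max}\prod_iH(\varepsilon_i)$. Their total working time is $T_1$, and (17) follows. □

Any $m>(1+\sqrt2)K$ can be written as $r\mu$ with $r>1+\sqrt2$ and $\mu>K$. Theorem 2 therefore gives (3). By (9), the returned value is within $\frac K2\sum_i\varepsilon_i$ of the global minimum.

From now on, $t_{\min}>0$ and $t_{\max}$ denote lower and upper bounds on all durations.

**Corollary 1.** Let $f\in F_K$, $r>1+\sqrt2$, and $\theta=\theta_r$. Let $\varepsilon_i=c_i\varepsilon$, with fixed $c_i$, satisfy (8), and let $t_{\max}/t_{\min}$ be bounded. Suppose that $f(y)\le f_0+C\|y-y^*\|^2$ near some global minimizer $y^*$. Then, as $\varepsilon\to0$,

$$T_1/T_Q=(1-o(1))\,Q\qquad\text{whenever}\qquad Q=o\big(\varepsilon^{-N/2}/\ln^N(1/\varepsilon)\big).$$

*Proof.* Take $y$ with $f(y)\le f_0+\varepsilon$. By (10), $y_1$ is within $O(\varepsilon)$ of a trial point of level $1$. Replacing $y_1$ by that point keeps $f\le f_0+O(\varepsilon)$. Repeating this at each level, we find a point of $S(f)$ within $O(\varepsilon)$ of $y$. The set of such $y$ has volume of order at least $\varepsilon^{N/2}$. Hence $|S(f)|$ has order at least $\varepsilon^{-N/2}$, and it remains to use (17) and $T_Q\ge T_1/Q$. □

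For one variable, the assumption of a constant $\mu$ can be removed at a fixed price for each change. Let $\mu$ be recomputed after every trial as the largest absolute slope in the partition, or as $1$ if all slopes vanish.

Modify the CAA so that results are entered in their order of release. When an entered result changes $\mu$, discard the later trials of the stage and go to Step 1. Discarded trials are removed from the queue, or ignored if they have started.

**Corollary 2.** Let $N=1$, $\varepsilon>0$, $r>1+\sqrt2$, $\theta=\theta_r$, and let $\phi$ be arbitrary. Suppose that $\mu$ changes $U$ times in the sequential run. Then the entered trials are exactly the sequential ones, at most $UQ(1+t_{\max}/t_{\min})$ other trials are started, and

$$T_Q\le T_1/Q+\big((U+1)H(\varepsilon)+2U\big)t_{\max}.$$

*Proof.* If a trial leaves $\mu$ unchanged, Lemma 2 applies to its children. As in Theorem 2, a stage therefore reproduces the sequential trials up to and including the first one that changes $\mu$. The count of stages applies to each period of constant $\mu$. Hence there are at most $(U+1)H(\varepsilon)$ groups, and in each of them processors are idle during a time at most $t_{\max}$.

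Suppose that a trial changing $\mu$ starts at time $t$. The trials preceding it have started by then, so its result is entered by time $t+t_{\max}$. The executed trials that it discards start in $[t,t+t_{\max}]$, which bounds their number. They end by time $t+2t_{\max}$. Outside these periods and the idle periods, all $Q$ processors execute sequential trials. □

## 5. LOWER BOUNDS AND EXAMPLES

By a *method* we mean a deterministic procedure that decides when and where to start evaluations, using the clock and the completed results. The durations $t(y)$ do not depend on the objective function. A method is *nonredundant on a class* if, for every $g$ in the class, its set of evaluated points is $S(g)$.

The following observation is used repeatedly. Suppose that such a method, applied to $f$, starts an evaluation at $y$. If a function $g$ of the class agrees with $f$ at all points completed by that moment, then $y\in S(g)$, because the two runs coincide until then.

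**Theorem 3.** Let $r>1+\sqrt2$, let (8) hold, and let $0\le L<K$. Put

$$\rho=\max_{1\le i\le N}\max\Big\{\frac{m\varepsilon_i}{K-L},\ \frac{m\varepsilon_i+4\eta_i}{m-2K}\Big\},$$

and let $h\ge1$ be an integer with $\alpha^h\ge2\rho$. Then, for every $f\in F_L$, every method with $Q$ processors that is nonredundant on $F_K$ needs time at least

$$\max\{T_1/Q,\ h^Nt_{\min}\}. \tag{18}$$

*Proof.* The first bound is clear. For the second, we find $h^N$ evaluations that cannot overlap in time.

*Part 1: displacement of a trial point.* In the sequential run for $f$, let a subproblem $u$ of level $i$ divide $I$ at $x$, and divide a child $I'$ of $I$ at $x'$. Put $v=(u,x)$ and $\sigma=\alpha\varepsilon_i$. By (8), $\eta_i<m\sigma$.

Suppose that $g\in F_K$ satisfies $V_g(u,\cdot)=V_f(u,\cdot)$ at the trial points of this subproblem that are not interior to $I$, and that

$$0<V_f(v)-V_g(v)<2m\sigma. \tag{19}$$

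We show that no point of $S(g)$ has prefix $(u,x')$. In the subproblem $u$ for $g$, the interval $I$ and its ancestors are divided at the same points as for $f$, if they are divided at all. If one of them, or $I'$, remains undivided, then $x'$ is not a trial point. Otherwise, by (4) and (19), $I'$ is divided at a point whose distance from $x'$ lies in $(0,\sigma)$. Trial points are more than $\sigma$ apart, so again $x'$ is not one of them.

Consequently, in the parallel run for $f$, an evaluation with prefix $(u,x')$ can start only after completion of an evaluation at which $g\ne f$.

*Part 2: a small perturbation.* Choose $w\in S(f)$ with prefix $v$ and $f(w)=V_f(v)$, and put

$$g(y)=\min\{f(y),\ f(w)-\delta+K\|y-w\|\}.$$

Then $g\in F_K$ and $g\ge f-\delta$. Moreover, $g(y)\ne f(y)$ implies $\|y-w\|<\delta/(K-L)$. Take $\delta\in(0,m\sigma)$ so small that $g=f$ on $S(f)\setminus\{w\}$.

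The other trials of the subproblem $u$ keep their values. The sequential computation of $V_g(v)$ still reaches $w$, so $V_g(v)\le V_f(v)-\delta$. By (9), $V_g(v)\ge V_f(v)-\eta_i-\delta$. Thus Part 1 applies, and every evaluation with prefix $(u,x')$ starts after completion of one with prefix $(u,x)$. By induction along successive children, the same is true for every trial point $x'\ne x$ interior to $I$.

*Part 3: a perturbation near a minimizer.* We define *critical* prefixes recursively, starting with the empty one. Let $u$ be critical of length $i-1<N$. Fix a minimizer $y^*(u)$ of $f$ among the points with prefix $u$.

By (10), any interval of the subproblem $u$ that contains $y_i^*(u)$ and is longer than $\rho$ gets divided. Hence there are successive children

$$[0,1]=I_0(u)\supset I_1(u)\supset\dots\supset I_h(u)\ni y^*_i(u),$$

where $I_k(u)$ has length at least $\alpha^k\ge2\rho$, and all of them are divided. For $k<h$, the point $x_k(u)$ dividing $I_k(u)$ is at distance at least $2\rho$ from the ends of that interval. The prefixes $(u,x_k(u))$, $0\le k<h$, are declared critical.

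Let $v=(u,x_k(u))$ be critical of length $i<N$, and set

$$Z(v)=\{y\in D:\ |y_j-v_j|<\rho\ \text{ for } j\le i,\quad y_{i+1}\in\operatorname{int}I_h(v)\}.$$

Write $y^*=y^*(v)$. The interval $I_h(v)$ extends at least $\rho$ to one side of $y^*_{i+1}$. Put $\delta=m\alpha\varepsilon_i$, and let $c$ be obtained from $y^*$ by moving coordinate $i+1$ by $\delta/K<\rho$ to that side. Define

$$g(y)=\min\{f(y),\ f(y^*)-\delta+K\|y-c\|\}\in F_K.$$

If $g(y)\ne f(y)$, then

$$K\|y-c\|-\delta<L\|y-y^*\|. \tag{20}$$

By the triangle inequality, (20) implies $\|y-y^*\|<2\delta/(K-L)\le\rho$. It also forces $y_{i+1}$ to lie strictly on the chosen side of $y^*_{i+1}$, for otherwise its left side equals $K\|y-y^*\|$. So $g=f$ outside $Z(v)$. In particular, $V_g(u,\cdot)=V_f(u,\cdot)$ outside the interior of $I_k(u)$.

The minimum of $g$ over the points with prefix $v$ is $f_i(v)-\delta$. Applying (9) to $f$ and to $g$ gives $|V_f(v)-V_g(v)-\delta|\le\eta_i<\delta$, which implies (19).

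Now use Part 1 for the children of $I_k(u)$, and Part 2 for their descendants. It follows that every evaluation with prefix $(u,x')$, where $x'\in\operatorname{int}I_k(u)\setminus\{x_k(u)\}$, starts after completion of an evaluation in $Z(v)$.

*Part 4: a long chain.* Let $y\in S(f)$. If $u=(y_1,\dots,y_{i-1})$ is critical, let $d_i(y)$ be the number of $k<h$ for which $y_i\in\operatorname{int}I_k(u)\setminus\{x_k(u)\}$. These $k$ form an initial segment of $0,1,\dots,h-1$, and $y_i=x_k(u)$ gives $d_i(y)=k$. If $u$ is not critical, put $d_i(y)=0$. Define

$$\nu(y)=\sum_{i=1}^Nd_i(y)h^{N-i}.$$

We claim that if $\nu(y)\ge1$, then the evaluation at $y$ starts after completion of one at a point $y'$ with $\nu(y')\ge\nu(y)-1$.

Let $i$ be the last index with $d_i(y)\ge1$. Put $k_j=d_j(y)$ for $j<i$ and $k_i=d_i(y)-1$. Let $u=(y_1,\dots,y_{i-1})$ and $v=(u,x_{k_i}(u))$. Then $v$ is critical, all $k_j\le h-1$, and

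$$\nu(y)=\sum_{j\le i}k_jh^{N-j}+h^{N-i}.$$

If $i=N$, Part 2 allows us to take $y'=v$, for which $\nu(y')=\nu(y)-1$. If $i<N$, take the point $y'\in Z(v)$ supplied by Part 3. When $y'$ has prefix $v$, we have $d_{i+1}(y')=h$, and so $\nu(y')\ge\nu(y)$. Otherwise let $j\le i$ be the first index with $y'_j\ne v_j$. Since $0<|y'_j-v_j|<\rho$, we have $d_j(y')\ge k_j+1$, and

$$\nu(y')\ge\sum_{l\le j}k_lh^{N-l}+h^{N-j}\ge\nu(y).$$

The claim is proved. The interval $I_h$ of the first level is divided, so some $y\in S(f)$ has $\nu(y)=h^N$. Repeated use of the claim produces the required evaluations. □

**Corollary 3.** Let $r>1+\sqrt2$ and $L<K$. Let $\varepsilon_i=c_i\varepsilon$, with fixed $c_i$, satisfy (8), and let $t_{\max}/t_{\min}$ be bounded. For small $\varepsilon$ and every $f\in F_L$, the least running time among methods nonredundant on $F_K$ has the order

$$T_1/Q+t_{\max}\ln^N(1/\varepsilon).$$

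The nested CAA with $\theta=\theta_r$ attains this order. The implied constants do not depend on $f$, $Q$, or $\varepsilon$.

*Proof.* Here $\rho$ is proportional to $\varepsilon$, so one can take $h=\ln(1/\varepsilon)/\ln(1/\alpha)-O(1)$. Compare (17) and (18). □

Next we show that neither threshold can be lowered by another method.

**Theorem 4.** Let $m>K$, and let a method be nonredundant on the class of those functions in $F_K$ that depend only on $y_1$. Apply it to $f\equiv0$.

(i) If $m\le(1+\sqrt2)K$ and the tolerances are positive, it needs time at least $t_{\min}/(2\varepsilon_1)$ for every $Q$. For $N=1$ and equal durations, its speed up is at most $3$.

(ii) Let $m\le2K$, $N=1$, and $\varepsilon=0$, and let $w^1,w^2,\dots$ be the sequential trial points. Then for $j>k\ge3$, the trial at $w^j$ cannot start before the trial at $w^k$ is completed.

*Proof.* For $f\equiv0$, the sequential method bisects the longest intervals from left to right. For an interval $I$ with midpoint $w$ and length $\Delta$, put

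$$g_{I,\lambda}(y)=-\lambda\max\{0,\ \Delta/2-|y_1-w|\},\qquad 0<\lambda\le K.$$

If $I$ is one of the bisected intervals of level $1$, the sequential runs for $f$ and $g_{I,\lambda}$ coincide until the trial at $w$.

(i) The last intervals bisected at level $1$ have length $\Delta=2^{-n}\in(\varepsilon_1,2\varepsilon_1]$. Let $I$ be one of these $2^n$ intervals. For $g_{I,K}$ its children are short, and by (6) their characteristics equal

$$\tfrac12m\Delta(1+K/m)^2\ge m\Delta.$$

All intervals that are not short lie to their right and have $R=m\Delta$. So the run for $g_{I,K}$ stops without visiting the next midpoint.

On $S(f)$, the two functions differ only where $y_1=w$. Hence every evaluation over the next midpoint must wait for completion of an evaluation over $w$. This gives $2^n\ge1/(2\varepsilon_1)$ successive evaluations. For $N=1$, the total number of trials is $2^{n+1}+1\le3\cdot2^n$.

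(ii) Let $w^k$ bisect $I$. Suppose that the assertion fails for this $k$, and take the earliest start of a trial $w^j$ with $j>k$. All points completed by then are among $w^1,\dots,w^{k-1}$, where each $g_{I,\lambda}$ vanishes. So $w^j\in S(g_{I,\lambda})$ for all $\lambda$.

For $\lambda=K$, any interval with end point $w^k$ has $R>2K\Delta\ge m\Delta$ by (6), while the intervals outside $I$ have $R\le m\Delta$. No later trial falls outside $I$, and thus $w^j$ is interior to one half of $I$.

On this half $g_{I,\lambda}$ is linear, so all its subintervals are divided in one ratio $\beta:(1-\beta)$, where $\beta=(1\pm\lambda/m)/2$. Each of the countably many possible trial points is a polynomial in $\beta$. This polynomial is not constant, since at $\beta=0$ and $\beta=1$ it gives the two ends of the half. Hence $w^j\in S(g_{I,\lambda})$ for only countably many $\lambda$, a contradiction. □

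Finally, the unmodified APA does not have the properties stated in Theorem 2. Its stopping rule examines only intervals in which no trial is in progress (see formulas (17) and (20) of [12]).

**Example.** Let $N=2$ and $f(y)=\phi(y_1)+\chi(y_1)y_2$, where

$$\phi(x)=\max\{0,x-\tfrac12\}-\max\{0,\tfrac18-|x-\tfrac18|\},\qquad \chi(x)=\min\{\tfrac14,|x-\tfrac14|\}.$$

Then $f\in F_2$ and $f_0=-1/8$. Take unit durations, equal tolerances $\varepsilon$, and any constants $\mu\ge6$, $r\ge3$. Condition (8) holds, so the nested CAA with $\theta=\theta_r$ has error at most $2\varepsilon$.

Now run the APA with two processors at the outer level, with initial points $0,1,\frac12$, and solve the inner problems sequentially. Each inner problem returns $\phi(y_1)$.

On a linear function with a fixed slope $\lambda>0$, the sequential method makes $O(\ln(1/\varepsilon))$ trials. Indeed, by (7) and comparison with the leftmost interval, a divided interval $I$ is within $m\Delta_I/(4\lambda)$ of the left end. So only boundedly many divided intervals have lengths between two consecutive powers of $2$.

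After the initial trials, one processor takes $y_1=1/4$. The inner function there is constant and requires more than $1/\varepsilon$ evaluations. Meanwhile the other processor can select intervals only in $[1/2,1]$, where the functions at both levels are linear with fixed positive slopes. It meets the stopping rule after time $O(\ln^2(1/\varepsilon))$. For all sufficiently small $\varepsilon$, the APA therefore returns $0$, with error $1/8$. This does not contradict the convergence theorems of [12], which concern infinite univariate sequences.

## 6. CONCLUDING REMARKS

An admission test makes the asynchronous nested search exactly nonredundant in every dimension and for any number of processors. It is enough that the constant estimate exceed $(1+\sqrt2)K$ and that the tolerances satisfy (8). The waiting time is then at most that of $O(\ln^N(1/\varepsilon))$ evaluations. The threshold is sharp, and for durations of bounded ratio the running time has the optimal order on each function with Lipschitz constant below $K$.

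The lower bounds concern methods that reproduce the sequential trials. They do not restrict algorithms that choose other points. Adaptive estimation of the Lipschitz constant has been treated only for one variable, and its effect on the nested scheme remains open.

## REFERENCES

1. F. Bachoc, T. Cesari, and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977 (2021).
2. C. R. Carr and C. W. Howe, *Quantitative Decision Procedures in Management and Economics*, McGraw Hill, New York, 1964.
3. K. M. Chandy and J. Misra, Distributed simulation: a case study in design and verification of distributed programs, *IEEE Trans. Software Eng.* 5, 440–452 (1979).
4. A. Crauser, K. Mehlhorn, U. Meyer, and P. Sanders, A parallelization of Dijkstra's shortest path algorithm, *Lecture Notes in Computer Science* 1450, 722–731 (1998).
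5. V. Gergel, V. Grishagin, and A. Gergel, Adaptive nested optimization scheme for multidimensional global search, *J. Global Optimization* 66, 35–51 (2016).
6. R. L. Graham, Bounds on multiprocessing timing anomalies, *SIAM J. Appl. Math.* 17, 416–429 (1969).
7. V. A. Grishagin, Ya. D. Sergeyev, and R. G. Strongin, Parallel characteristical algorithms for solving problems of global optimization, *J. Global Optimization* 10, 185–206 (1997).
8. R. M. Karp and Y. Zhang, Randomized parallel algorithms for backtrack search and branch-and-bound computation, *J. ACM* 40, 765–789 (1993).
9. T.-H. Lai and S. Sahni, Anomalies in parallel branch-and-bound algorithms, *Commun. ACM* 27, 594–602 (1984).
10. D. M. Nicol, The cost of conservative synchronization in parallel discrete event simulations, *J. ACM* 40, 304–333 (1993).
11. S. A. Pijavskii, An algorithm for finding the absolute extremum of a function, *USSR Comput. Math. Math. Phys.* 12, 57–67 (1972).
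12. Ya. D. Sergeyev and V. A. Grishagin, Parallel asynchronous global search and the nested optimization scheme, *J. Comput. Analysis Appl.* 3, 123–145 (2001).
13. Ya. D. Sergeyev and R. G. Strongin, A global minimization algorithm with parallel iterations, *USSR Comput. Math. Math. Phys.* 29(2), 7–15 (1989).
14. T. Shimoda and A. Fukunaga, Parallel greedy best-first search with a bound on expansions relative to sequential search, arXiv:2412.12221 (2024).
15. R. G. Strongin, *Numerical Methods on Multiextremal Problems*, Nauka, Moscow, 1978 (in Russ.).
16. R. G. Strongin and Ya. D. Sergeyev, Global multidimensional optimization on parallel computer, *Parallel Comput.* 18, 1259–1273 (1992).
17. R. G. Strongin and Ya. D. Sergeyev, *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*, Kluwer Academic Publ., Dordrecht, 2000.
18. R. Zhao, The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986 (2026).
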